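# Top-K Influential Nodes Beyond Concave Thresholds: Approximation Ratios and the Optimal Number of Extra Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Coordination Game model, a node adopts a new behavior once the fraction of its adopting neighbors reaches a random threshold. Zhang and Zhang showed that the spread is submodular exactly when the threshold distribution is concave, which yields a $(1-1/e-\epsilon)$-approximation. We show that this guarantee degrades continuously outside the concave class, with a loss that does not depend on the network. For a family of *$\lambda$-concave* distributions, $0\le\lambda<1$, we give a polynomial-time algorithm with an explicit ratio. The ratio is $1-1/e$ in the concave case $\lambda=0$ and always exceeds $1/2$, although the greedy algorithm has no constant ratio for any $\lambda>0$. With $tk$ seeds, the algorithm reaches a $1-\lambda/t-O(t^{-2})$ fraction of the best spread of $k$ seeds. We prove that beating $t/(t+\lambda)$ is NP-hard, even on undirected graphs. Hence, for every fixed $\lambda>0$, the optimal budget for a $(1-\epsilon)$-approximation is $(\lambda/\epsilon+O(1))k$.

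## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a social network [10]. Zhang and Zhang [22] study it in the Coordination Game (CG) model, where people switch products in order to match their neighbors. Their main theorem says that the spread is submodular if and only if the cumulative distribution function $F$ of the thresholds is concave. The greedy algorithm then has ratio $1-1/e-\epsilon$.

Concavity is a fragile assumption. A population of eager adopters with a small, separate group of conservative ones already violates it. Replacing $F$ by a nearby concave function does not help, because the error multiplies along the paths of the network.

In this paper, we measure the failure of concavity by a parameter $\lambda\in[0,1)$ and prove three results.

1. We divide the spread among the seeds by a backward random walk. The resulting credits satisfy a relaxed submodular inequality on every network if and only if $F$ is $\lambda$-concave (Theorem 3.2).
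2. We use this inequality to find $tk$ seeds whose spread is, up to an arbitrarily small loss, at least $\rho_\lambda(t)$ times the optimum for $k$ seeds, where
$$\rho_\lambda(t)=\int_0^{t/(1-\lambda)}e^{-s}\Big(1-\frac{(1-\lambda)s}{t}\Big)^{\lambda/(1-\lambda)}ds \tag{1}$$
(Theorem 3.4). The case $\lambda=0$, $t=1$ is the guarantee of [22]. The network may contain cycles, and every node may have a non-concave distribution.
3. We show that beating $t/(t+\lambda)$ is NP-hard (Theorem 2.3). This determines the budget multiplier needed for a $(1-\epsilon)$-approximation up to an additive constant (Corollary 3.5).

**Related Work.** The CG model builds on Morris [13]. The theorem of [22] rests on the result of Mossel and Roch [15] that local submodularity implies global submodularity. Kagan et al. [9] give a weighted version, and Chen et al. [4] study higher-order analogues. For submodular spread, $tk$ greedy seeds achieve $1-e^{-t}$ [16].

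Outside the submodular case, Li et al. [11] obtain the ratio $(1-\varepsilon)^\ell(1-1/e)$ when $\ell$ nodes are $\varepsilon$-almost submodular. They also prove polynomial inapproximability when polynomially many nodes are. Schoenebeck and Tao [19] prove polynomial inapproximability for every 2-quasi-submodular local function, in which a second neighbor adds more than the first. So some restriction on non-concavity is necessary. Guarantees based on the submodularity ratio [6] do not apply to our class (Section 4).

Several of our tools have precedents. Our path formula generalizes the one for the Linear Threshold model [5]. Passing credit backward through a cascade appears in [8], and shares that shrink as a coalition grows are due to Sprumont [20]. The algorithm combines the analysis of utility games under no-regret play [21, 18] with the averaged marginal gains of Filmus and Ward [12]. The reduction follows the pattern of Feige [7] and Barman et al. [3], and it uses tuples of vertices as in Moshkovitz's fortification [14].

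## 2 Model

Each node $v$ of a network $G=(V,E)$ with $n\ge2$ nodes earns $p_{vA}$ or $p_{vB}$ for every neighbor with which it coordinates on behavior $A$ or $B$. So $v$ adopts $B$ once the fraction of its neighbors using $B$ reaches $\delta_v=p_{vA}/(p_{vA}+p_{vB})$.

We allow a more general, directed and weighted form. There are weights $b_{uv}\ge0$ with $b_{vv}=0$ and $\sum_u b_{uv}\le1$, and we write $b_v(A)=\sum_{u\in A}b_{uv}$. The thresholds $\delta_v\in(0,1]$ are independent, with distribution functions $F_v$. Seeds are active from the start. Any other node $v$ becomes active, and stays so, once the active set $A$ satisfies $b_v(A)\ge\delta_v$. The CG model has $b_{uv}=1/\deg(v)$ on each edge and a common distribution $F$.

**Influence Maximization Problem.** Let $X(S)$ be the final active set for the seed set $S$. Put $\sigma(S)=\mathbb E|X(S)|$ and $\mathrm{OPT}_k=\max_{|S|\le k}\sigma(S)$, where $1\le k\le n$. Given $m\ge k$, we seek at most $m$ seeds whose spread is large compared with $\mathrm{OPT}_k$. The usual problem has $m=k$. Algorithms may sample the thresholds. We write $S+v$ for $S\cup\{v\}$.

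**$\lambda$-Concave Thresholds.** Let $F[x,y]=\frac{F(y)-F(x)}{y-x}$ denote the slope of a chord.

**Definition 2.1.** For $0\le\lambda<1$, a distribution function $F$ with $F(0)=0$ is *$\lambda$-concave* if
$$F[x,z]\le\lambda F[0,y]+(1-\lambda)F[x,y]\qquad\text{for all }0\le x<y\le z\le1. \tag{2}$$

For $\lambda=0$ this is concavity. For $\lambda>0$ the slope may rise again after falling, by up to a $\lambda$ fraction of the way back to the average slope. Taking $x=0$ shows that $F(y)/y$ is nonincreasing. This in turn gives
$$F[x,y]\le F[0,y], \tag{3}$$
so the class grows with $\lambda$. The following criterion is easy to check in examples.

**Lemma 2.2.** *Let $F$ be continuous, and concave on each interval of a partition of $(0,1]$ whose breakpoints can accumulate only at $0$. If $aF'_+(a)\le\lambda F(a)$ at every breakpoint $a\in(0,1)$, then $F$ is $\lambda$-concave.*

**Hardness.** The parameter $\lambda$ limits what efficient algorithms can achieve.

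**Theorem 2.3.** *For every rational $\lambda\in(0,1)$ there is a continuous $\lambda$-concave $F$ with the following property. Fix rationals $t\ge1$ and $\gamma>0$. Given a simple undirected graph under the CG model with distribution $F$, an integer $k$ and a number $\Theta>0$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_k\ge\Theta\qquad\text{and}\qquad \mathrm{OPT}_{\lceil tk\rceil}\le\Big(\frac{t}{t+\lambda}+\gamma\Big)\Theta .$$

Since $\sigma$ can be estimated by simulation, no randomized polynomial-time algorithm beats $t/(t+\lambda)$ by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, the ratio $1-1/e$ with $k$ seeds is out of reach once $\lambda>1/(e-1)$. Lemma 2.2 and Theorem 2.3 are proved in Appendices A and B.

## 3 Algorithms

**Credits.** Fix the thresholds. For disjoint sets $S$ and $B$, let $X(S;B)$ be the final active set when the nodes of $B$ are *blocked*, that is, never allowed to activate. This set increases with $S$, decreases with $B$, and does not depend on the thresholds in $S\cup B$. For $u\notin S\cup B$ we have:

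- **(F1)** If $u\in X(S;B)$, then $X(S+u;B)=X(S;B)$. Otherwise $X(S;B+u)=X(S;B)$.
- **(F2)** $u\in X(S;B)$ if and only if $\delta_u\le b_u(X(S;B+u))$.

Fact (F1) is immediate. For (F2), the inequality activates $u$ by monotonicity. If it fails, then $X(S;B+u)$ remains stable when $u$ is unblocked, so it equals $X(S;B)$.

Let $S\subseteq T$. From each node $v_0\in X(T)\setminus X(S)$ we start a *backward walk for $(S,T)$*. At $v_j$, the walk stops if $v_j\in T$. Otherwise it sets $B_j=\{v_0,\dots,v_j\}$ and moves to a node
$$v_{j+1}\in X(T;B_j)\setminus X(S;B_j),$$
chosen with probability proportional to $b_{v_{j+1}v_j}$. Put $B_{-1}=\emptyset$. Since $v_j\in X(T;B_{j-1})\setminus X(S;B_{j-1})$, fact (F2) gives $b_{v_j}(X(S;B_j))<\delta_{v_j}\le b_{v_j}(X(T;B_j))$. So the move is always possible.

The walk never repeats a node and ends in $T\setminus S$. The *credit* $c_o(S,T)$ is the expected number of walks that end at $o$, over both the thresholds and the moves. By construction,
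$$\sum_{o\in T\setminus S}c_o(S,T)=\sigma(T)-\sigma(S). \tag{4}$$
Thus $c_o(S,S+o)$ is the marginal gain of $o$, and $c_o(\emptyset,T)$ is the share of $o$ in $\sigma(T)$.

For $o\in T$, let $\mathcal P_o(T)$ be the set of sequences $P=(v_0,\dots,v_\ell)$ of distinct nodes such that $v_\ell=o$, and $v_j\notin T$ and $b_{v_{j+1}v_j}>0$ for all $j<\ell$. For such a sequence define
$$x_j(S)=b_{v_j}\big(X(S;P)\big),\qquad z_j(T)=b_{v_j}\big(X(T\cup\{v_{j+1},\dots,v_\ell\};B_j)\big).$$
Neither quantity depends on the thresholds of the nodes of $P$. For $j<\ell$ we have $z_j(T)\ge x_j(S)+b_{v_{j+1}v_j}$.

**Lemma 3.1.** *For arbitrary threshold distributions, $S\subseteq T$ and $o\in T\setminus S$,*
$$c_o(S,T)=\sum_{P\in\mathcal P_o(T)}\mathbb E\Big[\big(1-F_o(x_\ell(S))\big)\prod_{j<\ell}b_{v_{j+1}v_j}\,F_{v_j}[x_j(S),z_j(T)]\Big].$$

Each path contributes a product of slopes. Condition (2) is preserved under such products with the same $\lambda$, which is why the depth of the network will not matter. For $o\notin S$ define the *price*
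$$\pi_o(S)=\lambda\,c_o(\emptyset,S+o)+(1-\lambda)\big(\sigma(S+o)-\sigma(S)\big),$$
and put $\pi_o(S)=0$ for $o\in S$.

**Theorem 3.2.** *If every $F_v$ is $\lambda$-concave, then*
$$c_o(S,T)\le\pi_o(S)\qquad\text{for all }S\subseteq T\text{ and }o\in T\setminus S. \tag{5}$$
*Consequently, for all sets $S$ and $O$,*
$$\sigma(S\cup O)\le\sigma(S)+\sum_{o\in O}\pi_o(S). \tag{6}$$
*Conversely, if (5) holds in every weighted network with common distribution $F$, then $F$ is $\lambda$-concave.*

For $\lambda=0$, inequality (6) is submodularity. Both statements are proved in Appendix C, without using the theorem of Mossel and Roch.

**The Ratio.** We need the following properties of (1), with $\rho_\lambda(0)=0$.

**Lemma 3.3.** *The function $\rho=\rho_\lambda$ is nondecreasing, $\rho(t)/t$ is decreasing, and*
$$(1+\lambda/t)\rho(t)+(1-\lambda)\rho'(t)=1\qquad(t>0). \tag{7}$$
*Moreover, $\frac t{t+1}<\rho_\lambda(t)\le\frac t{t+\lambda}$, the value $\rho_\lambda(t)$ is continuous in $\lambda$, and $\rho_0(t)=1-e^{-t}$. For fixed $\lambda>0$ we have $\rho_\lambda(t)=1-\lambda/t+O(t^{-2})$.*

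**The Credit Algorithm.** We keep a distribution over the nodes and shift it toward nodes with high prices by multiplicative weights [1]. Prices are measured against a random set whose size is also random. Put
$$\alpha_j=k\Big(1-\lambda+\frac\lambda j\Big),\qquad\beta=k(1-\lambda)-1.$$
If $\beta>0$, let $w$ be the probability distribution on $\{1,\dots,m\}$ with $w_{j+1}\beta=w_j\alpha_j$. If $\beta\le0$, let $w_m=1$.

> **Algorithm 1: Credit$(k,m,\lambda,\gamma)$**
>
> 1. Set $q(v)=1$ for all $v$, and $N=\lceil n\ln n/\gamma^2\rceil$.
> 2. For $i=1,\dots,N$:
>    - Draw $s_1,\dots,s_m$ independently from $p_i=q/\sum_vq(v)$. Write $R_j=\{s_1,\dots,s_j\}$ and $R_0=\emptyset$, and store $S_i=R_m$.
>    - Draw $j$ from $w$, put $R=R_{j-1}$, and draw fresh thresholds.
>    - For $v\in R$, set $r_i(v)=0$. For $v\notin R$, run the backward walks for $(\emptyset,R+v)$ and let $Y_v$ be the number that end at $v$. Set $r_i(v)=\lambda Y_v+(1-\lambda)(|X(R+v)|-|X(R)|)$.
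>    - Multiply each $q(v)$ by $1+\gamma r_i(v)/n$.
> 3. Output $S_i$ for a uniformly random $i$.

**Theorem 3.4.** *Let $\lambda\in[0,1)$ be rational, let $k\le m\le n$, and let $0<\gamma<1/2$. If every $F_v$ is $\lambda$-concave, then Credit runs in time polynomial in the input size and $1/\gamma$. It returns a set $S$ of at most $m$ seeds with*
$$\mathbb E\,\sigma(S)\ge(1-2\gamma)\,\rho_\lambda(m/k)\,\mathrm{OPT}_k .$$

With $m=k$, the ratio $\rho_\lambda(1)$ tends to $1-1/e$ as $\lambda\to0$ and always exceeds $1/2$. By Theorem 2.3, no constant above $1/2$ works for all $\lambda<1$. With extra seeds, the two theorems nearly meet for each individual $\lambda$.

**Corollary 3.5.** *Fix a rational $\lambda\in(0,1)$. There is a constant $C_\lambda$ such that, for every $\epsilon\in(0,1)$, one can find in polynomial time at most $\lceil(\lambda/\epsilon+C_\lambda)k\rceil$ seeds with expected spread at least $(1-\epsilon)\mathrm{OPT}_k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this cannot be done with $\lceil tk\rceil$ seeds for any constant $t$ with $1\le t<\lambda/\epsilon-\lambda$.*

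For concave thresholds, the multiplier $O(\log(1/\epsilon))$ suffices. So every $\lambda>0$ changes the dependence on $1/\epsilon$ from logarithmic to linear, and $\lambda$ is the exact coefficient. The proofs are in Appendix D.

## 4 Examples

**Two Populations.** Suppose a threshold is uniform on $[0,1/4]$ with probability $p\in(1/2,1)$, and uniform on $[1/2,1]$ otherwise. This distribution is not concave. By Lemma 2.2 it is $\lambda$-concave with $\lambda=(1-p)/p$. For $p=2/3$, Theorem 3.4 gives the ratio $\rho_{1/2}(1)=(1+e^{-2})/2>0.567$ on every network.

The concave envelope of this distribution takes the value $7/9$ at $1/2$, while $F(1/2)=2/3$. On a directed path of $L$ edges of weight $1/2$, the envelope therefore overestimates the probability of reaching the end by a factor $(7/6)^L$.

**Failure of Greedy.** Fix any $\lambda>0$, and take $F$, $a_i$, $f_i$ and $K=K_i$ from Appendix B.1. Let $2/a_i$ sources each point to the same $M$ targets, with weights $a_i/2$. Add $k=2K$ isolated directed edges of weight $1$.

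For large $M$, the greedy algorithm first picks a source. A second source then has marginal gain $1$, because $F(a_i/2)=F(a_i)=f_i$. So greedy spends the rest of its budget on isolated edges, each of gain $2$, and its spread is at most $Mf_i+2k$. Choosing $k$ sources gives at least $Mf_i(1+\lambda(K-1))$. Since $K$ and $M$ can be arbitrarily large, greedy has no constant ratio, and the submodularity ratio is not bounded away from zero.

## 5 Conclusions

We have extended the approximation guarantee of the CG model from concave to $\lambda$-concave thresholds, with a loss that depends only on $\lambda$. We have also determined the optimal budget multiplier up to an additive constant.

Two questions remain open here. With exactly $k$ seeds, our bounds $\rho_\lambda(1)$ and $1/(1+\lambda)$ meet only as $\lambda\to1$, and we do not know whether the full ratio $1-1/e$ survives for small $\lambda>0$. Our algorithm also gives no guarantee when $F(x)/x$ increases somewhere, as it does for Majority Vote.

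## References

[1] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[3] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[4] W. Chen, Q. Li, X. Shan, X. Sun, J. Zhang. Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666.

[5] W. Chen, Y. Yuan, L. Zhang. Scalable influence maximization in social networks under the linear threshold model. *ICDM*, 2010.

[6] A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[8] A. Goyal, F. Bonchi, L. Lakshmanan. A data-based approach to social influence maximization. *PVLDB* 5, 2011.

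[9] A. Kagan, E. Levina, J. Zhu. Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100.

[10] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[11] Q. Li, W. Chen, X. Sun, J. Zhang. Influence maximization with ε-almost submodular threshold functions. *NIPS*, 2017.

[12] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43, 2014.

[13] S. Morris. Contagion. *Review of Economic Studies* 67, 2000.

[14] D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.

[15] E. Mossel, S. Roch. Submodularity of influence in social networks: from local to global. *SIAM J. Comput.* 39, 2010.

[16] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14, 1978.

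[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[18] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM* 62, 2015.

[19] G. Schoenebeck, B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.

[20] Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior* 2, 1990.

[21] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

[22] Y. Zhang, Y. Zhang. Top-K influential nodes in social networks: a game perspective. *SIGIR*, 2017. arXiv:1810.05959.

## A Proof of Lemma 2.2

On each piece, $F(u)-uF'_+(u)$ is nondecreasing by concavity. It is nonnegative at a positive left endpoint by hypothesis, and it is nonnegative throughout a piece that starts at $0$. Hence $F(u)/u$ is nonincreasing and (3) holds.

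Fix $x<y\le z$, and let $H$ be the right side of (2). By (3), $F[x,y]\le H$. It therefore suffices to show that $s:=F'_+(u)\le H$ for all $u\in[y,1)$. Let $a\le u$ be the left endpoint of the piece that contains $u$ and points just to its right. Then $as\le\lambda F(a)$.

If $a\ge y$, then $s\le\lambda F(a)/a\le\lambda F[0,y]\le H$.

If $a<y$, then $F$ has slope at least $s$ on $[a,y]$. So $F[0,y]\ge(F(a)+s(y-a))/y$ and $F[x,y]\ge s(y-a)/y$. Therefore $H\ge(\lambda F(a)+s(y-a))/y\ge s$. ∎

## B Proof of Theorem 2.3

### B.1 The distribution

For an integer $K\ge2$, let
$$h_K(y)=1+\lambda\big(\min\{y,K\}-1\big)^+ .$$
This function is nondecreasing and 1-Lipschitz, with values in $[1,K]$. Let $K_1,K_2,\dots$ be the sequence $2;\ 2,3;\ 2,3,4;\ \dots$, in which every integer $K\ge2$ occurs infinitely often. Put
$$a_0=f_0=1,\qquad a_i=\frac{a_{i-1}}{iK_i},\qquad f_i=\frac{f_{i-1}}{h_{K_i}(K_i)} .$$
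Define $F(0)=0$ and $F(a_iy)=f_ih_{K_i}(y)$ for $i\ge1$ and $1\le y\le iK_i$.

The pieces agree at their endpoints and $f_i\to0$, so $F$ is a continuous distribution function. It is concave on each $[a_i,a_{i-1}]$, and $a_iF'_+(a_i)=\lambda f_i$. By Lemma 2.2 it is $\lambda$-concave. It is constant on $[a_i/(i+1),a_i]$, so in fact
$$F(a_iy)=f_i\,h_{K_i}(y)\qquad\text{for }\tfrac1{i+1}\le y\le iK_i. \tag{8}$$

### B.2 A test for Label Cover

A Label Cover instance is a biregular bipartite graph on $(U_0,W)$ with a map $\psi_{uw}:\Sigma\to\Gamma$ on each edge. A labeling satisfies the edge $uw$ if $\psi_{uw}$ sends the label of $u$ to the label of $w$. We use the following theorem [2, 17, 7].

*For every $\eta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which no labeling satisfies more than an $\eta$ fraction (NO).*

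Fix a large integer $K$. Constants in $O(\cdot)$ below depend only on $t$. Put $h=h_K$, $D=K^{4K}$, $\eta=D^{-2}$ and $\theta=1/(tK)$. By taking disjoint copies, we may assume $|U_0|\ge K^3D^2$. Let $U=U_0^D$ and $\Omega=U\times\Sigma^D$.

A *probe* of $w\in W$ is drawn as follows. Choose $d\in\{1,\dots,D\}$ uniformly. Choose $u_d$ uniformly among the neighbors of $w$, and choose the other coordinates of $\mathbf u\in U$ uniformly. The probe consists of $\mathbf u$ and the map $\psi(\mathbf a)=\psi_{u_dw}(a_d)$ on $\Sigma^D$.

If $w$ is uniform, then so is $\mathbf u$. For every function $g$ on $U$,
$$\operatorname{Var}_w\big(\mathbb E[g(\mathbf u)\mid w]\big)\le\operatorname{Var}(g)/D. \tag{9}$$
To see this, let $g_d(u)=\mathbb E[g\mid u_d=u]-\mathbb Eg$ under the uniform distribution on $U$. These are mutually orthogonal projections of $g-\mathbb Eg$, so $\sum_d\mathbb Eg_d^2\le\operatorname{Var}(g)$. The quantity $\mathbb E[g\mid w]-\mathbb Eg$ is the average of $g_d(u)$ over $d$ and over the neighbors $u$ of $w$. Jensen's inequality now gives (9).

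A *test* is drawn in three steps.

1. Choose a scale $J\in\{K^4,K^8,\dots,K^{4K}\}$ and a vertex $w\in W$ uniformly.
2. Draw $r=KJ$ independent probes $(\mathbf u_j,\psi_j)$ of $w$.
3. Form $Z\subseteq\Gamma$ by including each element independently with probability $\theta$.

The test determines the set $Q=\{(\mathbf u_j,\mathbf a):j\le r,\ \psi_j(\mathbf a)\in Z\}$. For $A\subseteq\Omega$, let $\operatorname{val}(A)=\mathbb E\,h(|Q\cap A|/J)$.

**Claim B.1.**

*(a) For all $A,A'\subseteq\Omega$, $\operatorname{val}(A\cup A')\le\operatorname{val}(A)+|A'|/|U|$.*

*(b) In a YES instance, some $A$ with $|A|=|U|$ has $\operatorname{val}(A)\ge1+\lambda/t-O(1/K)$.*

*(c) In a NO instance, every $A$ with $|A|\le t|U|$ has $\operatorname{val}(A)\le1+O(K^{-1/2})$.*

*Proof.* (a) Given $J$, we have $\mathbb E|Q\cap A'|\le r\theta|A'|/|U|\le J|A'|/|U|$, and $h$ is 1-Lipschitz.

(b) Let $A$ pair each tuple with its labels under a satisfying labeling. The $r$ probed tuples are distinct except with probability at most $r^2/|U_0|\le1/K$. If they are distinct and the label of $w$ lies in $Z$, then $|Q\cap A|=KJ$. So $\operatorname{val}(A)\ge1+\lambda(K-1)\theta(1-1/K)$.

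(c) Let $\ell(\mathbf u)$ be the number of $\mathbf a$ with $(\mathbf u,\mathbf a)\in A$, so that $\mathbb E\ell\le t$. Fix $J$ and put $C=J/K$. Call $\mathbf u$ *light* if $\ell(\mathbf u)\le C$, *heavy* if $\ell(\mathbf u)>JK^3$, and *medium* otherwise.

*Heavy tuples.* Some probe is heavy with probability at most $rt/(JK^3)=t/K^2$. Since $h\le K$, this event contributes at most $t/K$.

*Medium tuples.* As in (a), they contribute at most $\mathbb E[\ell\,\mathbf 1_{\rm medium}]/t$. The medium ranges of the $K$ scales are disjoint. So the average contribution over $J$ is at most $1/K$.

*Light tuples.* Let $A_0(\mathbf u)=\{\mathbf a:(\mathbf u,\mathbf a)\in A\}$ for light $\mathbf u$, and let $A_0(\mathbf u)$ be empty otherwise. Put $g(\mathbf u)=|A_0(\mathbf u)|$, so that $\mathbb Eg\le t$ and $\mathbb Eg^2\le Ct$. For $c\in\Gamma$, let $n_c$ count the pairs $(j,\mathbf a)$ with $\mathbf a\in A_0(\mathbf u_j)$ and $\psi_j(\mathbf a)=c$. The light part of $|Q\cap A|/J$ is at most
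$$Y=\frac1J\sum_{c\in Z}n_c .$$
We will show that $\mathbb EY\le1$ and $\operatorname{Var}Y\le4/K$.

Given $w$ and the probes, the mean of $Y$ is $\frac1{rt}\sum_jg(\mathbf u_j)$. Hence $\mathbb EY\le1$. The probes are independent given $w$. So by (9), this conditional mean has variance at most
$$t^{-2}\cdot Ct\,(1/r+1/D)\le2/K.$$

The conditional variance of $Y$ is at most $\theta J^{-2}\sum_cn_c^2$. Let $\nu_w(c)$ be the expected contribution of one probe of $w$ to $n_c$. Separating pairs within one probe from pairs in different probes gives
$$\mathbb E\sum_cn_c^2\le rCt+r^2\,\mathbb E_w\sum_c\nu_w(c)^2\le rCt+r^2C\,\mathbb E_w\max_c\nu_w(c).$$

To bound the last term, label each $w$ by a maximizer of $\nu_w$. Label each $u\in U_0$ at random as follows. Place $u$ at a uniform position $d$ of an otherwise uniform tuple $\mathbf u$, pick $\mathbf a\in A_0(\mathbf u)$ uniformly, and use $a_d$. If the list is empty, use any label. In expectation, this satisfies at least a fraction $\mathbb E_w\max_c\nu_w(c)/C$ of the edges. That fraction is therefore at most $\eta$.

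Since $rC=J^2$ and $J^2\eta\le1$, we get $\mathbb E\sum_cn_c^2\le J^2(t+1)$. So the expected conditional variance is at most $2/K$, and $\operatorname{Var}Y\le4/K$. It follows that $\mathbb E\,h(Y)\le1+\mathbb E(Y-1)^+\le1+2/\sqrt K$. Adding the three contributions proves (c). ∎

### B.3 The graph

Put $\kappa=|\Sigma|^D$. Choose a constant $i$ with $K_i=K$, so large that $a=a_i$ and $f=f_i$ satisfy
$$i\ge\max\{D,2\kappa\},\qquad K\kappa a\le1/K,\qquad 2Kf\le1,\qquad \kappa F(2Kf)\le1/K.$$
Note that $1/a$ is an integer.

There are polynomially many outcomes $\tau$ of the test. Their probabilities $p_\tau$ have a common denominator of polynomial magnitude. Let $M$ be a sufficiently large, polynomially bounded integer such that every $M_\tau=Mp_\tau/J_\tau$ is an integer. The graph has three kinds of nodes.

- The *hubs* are the elements of $\Omega$ and one more node $\star$.
- For each $\tau$ there are $M_\tau$ *centers*, each adjacent to all of $Q_\tau\cup\{\star\}$.
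- Each such center has enough private *leaves* to make its degree $J_\tau/a$.

The last step is possible because $|Q_\tau|+1\le2K\kappa J_\tau\le iKJ_\tau\le J_\tau/a$. A center and its leaves form a *star*, whose size lies between $(1-1/K)J_\tau/a$ and $J_\tau/a$. An active center activates its whole star.

By (8), for $0\le s\le|Q_\tau|$, the probability that $s+1$ active neighbors suffice for a center of type $\tau$ is
$$f\,h\big((s+1)/J_\tau\big). \tag{10}$$
Set $k=|U|+1$, $m=\lceil tk\rceil$ and $\Lambda=Mf/a$.

*YES case.* Seed $\star$ and the set $A$ from Claim B.1(b). By (10),
$$\mathrm{OPT}_k\ge(1-1/K)\Lambda\operatorname{val}(A)\ge\big(1+\lambda/t-O(1/K)\big)\Lambda .$$

*NO case.* Let $|S|\le m$. Call a star, and its center, *spoiled* if the star contains a seed. An unspoiled center can be activated only by hubs. Hubs form at most a fraction $2K\kappa a\le a_{i-1}$ of its neighbors. So its threshold must be at most $a_{i-1}$, which has probability $f_{i-1}\le Kf$.

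Let $\mathcal G$ be the event that, for every $\tau$, at most $2KfM_\tau$ centers of type $\tau$ are spoiled or have threshold at most $a_{i-1}$. For large $M$ we have $m\le KfM_\tau/2$. Chebyshev's inequality then bounds the failure probability for $\tau$ by $4/(KfM_\tau)$. So a polynomially large $M$ ensures $\Pr[\neg\mathcal G]\le f/K$.

The neighborhood of a hub is a union of complete types. So on $\mathcal G$, at most a $2Kf$ fraction of its neighbors ever becomes active. All active hubs then lie in $S\cup A'\cup\{\star\}$, where
$$A'=\{x\in\Omega:\delta_x\le2Kf\}.$$
The set $A'$ is independent of the thresholds of the centers, and $\mathbb E|A'|=\kappa F(2Kf)|U|\le|U|/K$.

The stars contain at most $M/a$ nodes in total. We count the hubs, the spoiled stars, the event $\neg\mathcal G$ and the remaining stars separately. Using (10) and $1/J_\tau\le1/K$ for the last group,
$$\sigma(S)\le(|\Omega|+1)+\frac{mD}{a}+\frac\Lambda K+\Lambda\Big(\mathbb E\operatorname{val}\big((S\cap\Omega)\cup A'\big)+\frac1K\Big).$$
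For large $M$, the first two terms sum to at most $\Lambda/K$. Removing at most $t+2$ elements from $S\cap\Omega$ leaves at most $t|U|$. So Claim B.1(a) and (c) give $\sigma(S)\le(1+O(K^{-1/2}))\Lambda$.

Let $\Theta$ be the lower bound from the YES case. Taking $K$ large enough in terms of $t$ and $\gamma$ completes the proof. ∎

## C Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Fix $P\in\mathcal P_o(T)$, and write $x_j=x_j(S)$ and $z_j=z_j(T)$. A walk starts at $v_0$ and can follow $P$ exactly when both of these conditions hold:

- (i) $v_j\notin X(S;B_{j-1})$ for all $j\le\ell$;
- (ii) $v_j\in X(T;B_{j-1})$ for all $j\le\ell$.

We claim that (i) is equivalent to $\delta_{v_j}>x_j$ for all $j\le\ell$. If (i) holds, then (F1) gives $X(S)=X(S;B_0)=\dots=X(S;P)$, and (F2) gives the inequalities. Conversely, the inequalities make $X(S;P)$ stable with no node blocked. Then $X(S)=X(S;P)$, which implies (i). In this case $b_{v_j}(X(S;B_j))=x_j$ for all $j$.

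Next we claim that (ii) is equivalent to $\delta_{v_j}\le z_j$ for all $j<\ell$. We use downward induction. The condition for $\ell$ holds because $o\in T$. Suppose the conditions in (ii) hold for all indices greater than $j$. Unblocking nodes only enlarges the active set, so $v_{j+1},\dots,v_\ell\in X(T;B_j)$. By (F1), seeding these nodes changes nothing, and hence $b_{v_j}(X(T;B_j))=z_j$. By (F2), the condition for $j$ is now equivalent to $\delta_{v_j}\le z_j$.

So, given all thresholds, the probability that a walk starts at $v_0$ and follows $P$ is
$$\mathbf 1[\delta_o>x_\ell]\prod_{j<\ell}\mathbf 1[x_j<\delta_{v_j}\le z_j]\,\frac{b_{v_{j+1}v_j}}{z_j-x_j}.$$
The numbers $x_j$ and $z_j$ depend only on thresholds outside $P$. Integrating over the independent thresholds on $P$ and summing over $P$ gives the formula. ∎

*Proof of Theorem 3.2.* We first note that if $\xi_j\ge\zeta_j\ge0$ for all $j$, then
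$$\prod_j\big(\lambda\xi_j+(1-\lambda)\zeta_j\big)\le\lambda\prod_j\xi_j+(1-\lambda)\prod_j\zeta_j. \tag{11}$$
For two factors, the right side exceeds the left by $\lambda(1-\lambda)(\xi_1-\zeta_1)(\xi_2-\zeta_2)$. The general case follows by induction.

Let $S\subseteq T$ and $o\in T\setminus S$. Then $\mathcal P_o(T)\subseteq\mathcal P_o(S+o)$. For $P\in\mathcal P_o(T)$, put $x_j=x_j(S)$, $y_j=z_j(S+o)$ and $z_j=z_j(T)$. For $j<\ell$ we have $x_j<y_j\le z_j$. By (2), (3) and (11),
$$\prod_{j<\ell}F_{v_j}[x_j,z_j]\le\lambda\prod_{j<\ell}F_{v_j}[0,y_j]+(1-\lambda)\prod_{j<\ell}F_{v_j}[x_j,y_j].$$

Multiply by $(1-F_o(x_\ell))\prod_jb_{v_{j+1}v_j}$, and bound $1-F_o(x_\ell)$ by $1$ in the first term on the right. Take expectations and sum over $P$. All terms are nonnegative, so the sum on the right may be extended to $\mathcal P_o(S+o)$. Since $x_j(\emptyset)=0$, Lemma 3.1 gives
$$c_o(S,T)\le\lambda\,c_o(\emptyset,S+o)+(1-\lambda)\,c_o(S,S+o)=\pi_o(S).$$
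This is (5). Summing it over $o$ with $T=S\cup O$ and using (4) gives (6).

For the converse, take $0\le x<y\le z\le1$. Let three nodes $s,o,o'$ point to a fourth node with weights $x$, $y-x$ and $z-y$. For $S=\{s\}$ and $T=\{s,o,o'\}$,
$$c_o(S,T)=1+(y-x)F[x,z],$$
$$\pi_o(S)=1+(y-x)\big(\lambda F[0,y]+(1-\lambda)F[x,y]\big).$$
So (5) implies (2). ∎

## D Analysis of the Credit Algorithm

*Proof of Lemma 3.3.* Put $\mu=1-\lambda$. Both the integrand and the range of integration in (1) grow with $t$, so $\rho$ is nondecreasing. Rescaling gives
$$\frac{\rho(t)}t=\int_0^{1/\mu}e^{-ts}(1-\mu s)^{\lambda/\mu}ds,$$
which has a negative derivative. Thus $0\le\rho'(t)<\rho(t)/t$.

Let $\Psi(u)=e^{u/\mu}u^{\lambda/\mu}$. The substitution $u=t-\mu s$ in (1) gives $\mu\Psi(t)\rho(t)=\int_0^t\Psi$. Differentiating, and using $\mu\Psi'=(1+\lambda/t)\Psi$, gives (7). The two bounds on $\rho$ follow from (7) and $0\le\rho'<\rho/t$.

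Continuity in $\lambda$ follows from dominated convergence, and the value at $\lambda=0$ is immediate. Finally, for fixed $\lambda>0$,
$$\big((1-\mu s/t)^+\big)^{\lambda/\mu}=1-\lambda s/t+O(s^2/t^2)$$
uniformly in $s\ge0$. Integrating against $e^{-s}$ gives the expansion. ∎

*Proof of Theorem 3.4.* Each round uses at most $n^2$ walks. Each walk has at most $n$ steps, and each step computes one cascade. So the running time is polynomial. The rewards $r_i(v)$ lie in $[0,n]$. Given $R$ and the earlier rounds, $r_i(v)$ has mean $\pi_v(R)$.

*Regret.* After the last round,
$$\sum_vq(v)\le n\exp\Big(\frac\gamma n\sum_i\langle p_i,r_i\rangle\Big).$$
Also, $\ln(1+u)\ge(1-\gamma)u$ for $0\le u\le\gamma$, so $\ln q(v)\ge(1-\gamma)\frac\gamma n\sum_ir_i(v)$. Comparing the two bounds, every node $v$ satisfies
$$\frac1N\sum_i\langle p_i,r_i\rangle\ge\frac{1-\gamma}N\sum_ir_i(v)-\gamma. \tag{12}$$

Let $\phi_j$ be the average over the rounds of $\mathbb E\,\sigma(R_j)$. Then $0=\phi_0\le\phi_1\le\dots\le\phi_m$, and $\phi_m$ is the expected spread of the output. Let $I=\frac kN\sum_i\mathbb E\langle p_i,r_i\rangle$.

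*Lower bound on $I$.* Let $O$ be an optimal set of exactly $k$ nodes. By (6), $\sum_{o\in O}\pi_o(R)\ge\mathrm{OPT}_k-\sigma(R)$. Sum (12) over $O$, take expectations and use $k\le\mathrm{OPT}_k$. This gives
$$I\ge(1-2\gamma)\mathrm{OPT}_k-\sum_jw_j\phi_{j-1}. \tag{13}$$

*Upper bound on $I$.* Condition on $p_i$ and $j$. The sample $s_j$ has law $p_i$ and is independent of $R_{j-1}$. Hence
$$\mathbb E\langle p_i,r_i\rangle=\lambda\,\mathbb E\big[\mathbf 1[s_j\notin R_{j-1}]\,c_{s_j}(\emptyset,R_j)\big]+(1-\lambda)\,\mathbb E\big[\sigma(R_j)-\sigma(R_{j-1})\big].$$
The samples $s_1,\dots,s_j$ are exchangeable. So the first expectation is $1/j$ times the expected total share of the nodes that occur exactly once among them. By (4), it is at most $\mathbb E\sigma(R_j)/j$. Therefore
$$I\le\sum_jw_j\Big(\frac{k\lambda}j\phi_j+k(1-\lambda)(\phi_j-\phi_{j-1})\Big).$$
Together with (13), this yields
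$$(1-2\gamma)\mathrm{OPT}_k\le\sum_{j=1}^mw_j(\alpha_j\phi_j-\beta\phi_{j-1}). \tag{14}$$

*Evaluating (14).* Put $t=m/k$. If $\beta\le0$, the right side is at most
$$(\alpha_m-\beta)\phi_m=(1+\lambda/t)\phi_m\le\phi_m/\rho(t),$$
as required.

If $\beta>0$, the right side telescopes to $w_m\alpha_m\phi_m$. Put $\rho_j=\rho(j/k)$, and average (7) over the interval $[(j-1)/k,\,j/k]$. Since $\rho(u)$ is nondecreasing and $\rho(u)/u$ is decreasing,
$$1\ge\rho_{j-1}+\frac{k\lambda}j\rho_j+k(1-\lambda)(\rho_j-\rho_{j-1})=\alpha_j\rho_j-\beta\rho_{j-1}.$$
Multiply by $w_j$ and sum over $j$. The same telescoping gives $w_m\alpha_m\rho(t)\le1$. So the right side of (14) is again at most $\phi_m/\rho(t)$. ∎

*Proof of Corollary 3.5.* By Lemma 3.3 there is a constant $C>0$ with $\rho_\lambda(t)\ge1-\lambda/t-C/t^2$ for all $t\ge1$. Take $C_\lambda=(C+1)/\lambda$, $t=\lambda/\epsilon+C_\lambda$ and $\gamma=1/(2t^2)$. Then
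$$\epsilon-\frac\lambda t=\frac{\epsilon C_\lambda}t\ge\frac{\lambda C_\lambda}{t^2}=\frac{C+1}{t^2},$$
so $(1-2\gamma)\rho_\lambda(t)\ge1-\epsilon$. Apply Theorem 3.4 with $m=\lceil tk\rceil$, or output $V$ if this exceeds $n$.

For the second statement, $t<\lambda/\epsilon-\lambda$ means that $t/(t+\lambda)<1-\epsilon$. After increasing $t$ slightly to a rational number, Theorem 2.3 applies. Repeating the supposed algorithm polynomially often and estimating the spread of its outputs by simulation would distinguish the two cases. ∎
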